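# How Much Rank Does Nonnegative Low-rank $K$-means Need? Spurious Valleys in the Exact Recovery Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative low-rank (NLR) factorization replaces the $n\times n$ variable of the $K$-means semidefinite program (SDP) by a nonnegative $n\times r$ factor. When the SDP recovers the clusters, NLR is known to converge locally, and with $r=2K$ it is observed to converge globally. In this paper, we determine how large $r$ must be for every feasible point to admit a non-increasing path to a global optimum. For $K\ge3$ and large $n$, the answer is exactly $n+2$. At rank $n+1$ there can be a strict spurious local minimum, even when the SDP has a unique solution and that solution is a partition. The obstruction also occurs on typical data. For a balanced, arbitrarily well-separated Gaussian mixture in dimension $p\ge2$, with high probability there are spurious valleys at every rank with $r-K$ up to order $(n/Kp)^{1/5}/\log n$.

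## 1 Introduction

Given points $X_1,\dots,X_n\in\mathbb R^p$, $K$-means clustering seeks the partition into $K$ groups with the smallest within-group sum of squares. Write $X=(X_1,\dots,X_n)$ and $A=-X^TX$. The relaxation of Peng and Wei (2007) is

$$\min\{\langle A,Z\rangle:\ Z\succeq0,\ Z\ge0,\ \operatorname{tr}Z=K,\ Z\mathbf 1=\mathbf 1\}.\tag{1}$$

We call it *exact* if its unique solution is the membership matrix $\sum_k|G_k|^{-1}\mathbf 1_{G_k}\mathbf 1_{G_k}^T$ of a partition. For balanced Gaussian mixtures with fixed $K$, exactness holds down to the information-theoretic threshold (Chen and Yang, 2021). The drawback of (1) is its $n^2$ variables.

Building on Burer and Monteiro (2003) and Kulis et al. (2007), Zhuang, Chen, Yang and Zhang (2024) solve instead the NLR problem

$$\min_{U\in\mathcal F_r}f(U):=\langle A,UU^T\rangle,\qquad \mathcal F_r=\{U\in\mathbb R^{n\times r}:\ U\ge0,\ \|U\|_F^2=K,\ UU^T\mathbf 1=\mathbf 1\}.\tag{2}$$

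They prove local linear convergence in the exact recovery regime and report global convergence in experiments. They also report local minima at $r=K$, which they address by taking $r=2K$. It is natural to hope that a few extra columns remove all traps from (2), so that the local theory could be made global.

**Our contributions.** We show that even a weak form of this hope fails. A *spurious valley* is a connected component of a sublevel set $\{U\in\mathcal F_r:f(U)\le v\}$ that contains no global minimizer (Venturi et al., 2018). Sublevel sets are compact and semialgebraic, so every path from a valley to an optimum must climb a barrier of positive height. Moving along a plateau, for instance by merging duplicate columns, cannot lead out of it.

- **The exact threshold (Theorem 1).** There are no spurious valleys when $r\ge n+2$. For $K\ge3$ and $\max\{2K,r_0\}\le r\le n+1$, where $r_0$ is an absolute constant, they occur on an open set of data for which the SDP is exact.
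- **A polynomial lower bound on typical data (Theorem 2).** Under the Gaussian mixture model of Zhuang et al., spurious valleys persist until $r$ is a power of $n/(Kp)$. This holds for every arrangement of well-separated centers.

The main new idea is in the second result. Rotation invariance forces the dual solution on a Gaussian cluster to be nearly radial, whereas a factor with few columns makes it piecewise affine with large pieces. These two properties are incompatible. A single cluster therefore benefits from each of polynomially many columns, and will not release one to a cluster that has none of its own.

**Organization.** Section 2 gives a reformulation and discusses related work. Section 3 presents the exact threshold, and Section 4 treats Gaussian mixtures. Complete proofs are in the Supplementary Material.

## 2 Background on Soft Partitions and Related Landscape Results

For $U\in\mathcal F_r$ with columns $u_a$, set $P_a=(\mathbf 1^Tu_a)u_a$ and $N_a=\mathbf 1^TP_a$. The matrix $P=(P_1,\dots,P_r)$ is nonnegative with unit row sums, and we call any such matrix a *soft partition*. With centroids $c_a=XP_a/N_a$, we have

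$$T(P):=\sum_a\frac{\|P_a\|^2}{N_a}=\|U\|_F^2,\qquad \operatorname{cost}(P):=\sum_{i,a}P_{ia}\|X_i-c_a\|^2=f(U)+\|X\|_F^2 .$$

Zero columns contribute zero. The function $T$ is continuous, convex and positively homogeneous on nonnegative matrices. The map $U\mapsto P$ is a homeomorphism from $\mathcal F_r$ onto the soft partitions with $T(P)=K$, with inverse $u_a=P_a/\sqrt{N_a}$. The same parameterization is used in low-rank optimal transport (Scetbon and Cuturi, 2022).

For smooth SDPs with $n$ equality constraints and no sign constraints, rank about $\sqrt{2n}$ removes spurious local minima for almost every cost (Boumal et al., 2020). O'Carroll et al. (2022) construct Max-Cut examples up to rank $n/2$, but above $\sqrt{2n}$ such costs form a null set.

The closest result with sign constraints is due to Zhang (2025), who constructs spurious local minima of overparameterized nonnegative matrix recovery. His problem has neither the trace constraint nor the row-sum constraint, and he suggests that the trace constraint may help explain the success of NLR. Xu et al. (2025) take benign nonconvexity of a log-barrier version of (2) as an assumption, supported by experiments. Xu et al. (2026) run NLR on $2\times10^8$ points with $r=3K$. We know of no earlier bound on the rank needed to remove the spurious valleys of (2).

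Several of our tools are borrowed:

- The upper bound $n+2$ adapts a Carathéodory argument used for two-layer networks (Wang et al., 2020).
- The worst-case cost starts from the quadratic form of Motzkin and Straus (1965).
- Our Gaussian valleys have the shape identified by Qian et al. (2020) for ordinary $K$-means: one center fits several clusters, while several centers fit one.
- Testing optimality with a zero column goes back to Burer and Monteiro (2003). Condition (8) below is an analogue of the splitting test in deterministic annealing (Rose, 1998).

## 3 Our Construction: The Exact Rank Threshold

**Theorem 1 (Rank threshold).**

*(a) If $r\ge n+2$, then for any data, every $U\in\mathcal F_r$ is joined to a global minimizer by a path in $\mathcal F_r$ along which $f$ does not increase.*

*(b) There is an absolute constant $r_0$ such that, whenever $K\ge3$ and $\max\{2K,r_0\}\le r\le n+1$, there are data in $\mathbb R^n$ for which (1) is exact and (2) has a strict local minimizer that is not global. Exactness and the presence of a spurious valley persist under all sufficiently small perturbations of the data.*

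Thus the smallest rank that is always safe makes $U$ larger than the SDP variable it replaces. We describe the example here and verify it in Appendix A.

**The supports.** Let $\nu=r-2$. Choose a prime $k$ with $2\nu/5\le k\le\nu/2-4$, which exists for large $r_0$ by the prime number theorem. Since $2<\nu/k<3$, we have $\gcd(k,\nu)=1$.

Index the data by a cycle $\{1,\dots,\nu\}$, one extra point $*$, and a set $F$ of $n+1-r$ further points. Define

$$E_a=\{a,a+1,\dots,a+k-1\}\cup F,\qquad a=1,\dots,\nu,$$

with indices modulo $\nu$. Obtain $E_k'$ and $E_{k+1}'$ from $E_k$ and $E_{k+1}$ by replacing the point $k+1$ with $*$. This gives a family $\mathcal E$ of $r$ sets, each of size $d=k+|F|$.

Call two distinct points *incompatible* if no set of $\mathcal E$ contains both. Let $B$ be the $0/1$ matrix of incompatibility.

**The factor.** For $\rho\ge1$, give $E_a$ and $E_a'$ the weight $\theta_E=\rho^a$. Put

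$$z_i=\Big(\sum_{E\ni i}\theta_E\Big)^{-1},\qquad D=\operatorname{diag}(z),\qquad u_E=\Big(\frac{\theta_E}{\sum_{i\in E}z_i}\Big)^{1/2}D\mathbf 1_E .$$

The matrix $U=(u_E)_{E\in\mathcal E}$ satisfies

$$UU^T\mathbf 1=\sum_E\theta_ED\mathbf 1_E=\mathbf 1,\qquad \|U\|_F^2=\sum_E\theta_E\tau_E,\qquad \tau_E:=\frac{\sum_{i\in E}z_i^2}{\sum_{i\in E}z_i}.\tag{3}$$

We will choose $\rho>1$ so that $\|U\|_F^2=K$.

**The data.** Plant the $K-1$ disjoint pairs $\{l,\,l+\lfloor\nu/2\rfloor\}$, $1\le l\le K-1$. Define a symmetric matrix $H_1$ whose entry is

- $-1$ on each planted pair;
- $\max_iz_i/\min_iz_i$ on every other incompatible pair that includes a point of a planted pair;
- $0$ elsewhere.

For large $M$, set

$$H=H_0+MH_1,\qquad H_0=D^{-1}\big(I-\tfrac1d\mathbf 1\mathbf 1^T+2B\big)D^{-1}.$$

Choose $X$ with $X^TX=\|H\|_{\rm op}I-H$. By the trace constraint, $\langle A,Z\rangle$ and $\langle H,Z\rangle$ differ by a constant.

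The matrix $H_0$ holds each column on its ray. The matrix $H_1$ plants a better partition that cannot be detected near $U$. Finally, the equality constraints fix all $r$ column lengths.

## 4 Theoretical Analysis under the Gaussian Mixture Model

Let $G_1,\dots,G_K$ be a partition with $|G_k|=m=n/K\ge2$. For $i\in G_k$, let $X_i=\mu_k+\varepsilon_i$, where the $\varepsilon_i\sim N(0,\sigma^2I_p)$ are independent. Write $\Theta=\min_{k\ne l}\|\mu_k-\mu_l\|$, and label the clusters so that $\Theta=\|\mu_1-\mu_2\|$.

**Assumption A (Large separation).** $K\ge3$, $p\ge2$, and $\Theta\ge50\sigma(\sqrt p+2\sqrt{\log n})$.

**Theorem 2 (Valleys at polynomial rank).** *There are absolute constants $c_0,C>0$ with the following property. Suppose Assumption A holds, and let*

$$s_0=\frac{c_0\,(m/p)^{1/5}}{\log m}.$$

*With probability at least $1-C/m$, problem (2) has a spurious valley for every $r$ with $K\le r\le K-2+s_0$. Every $U$ in this valley is a local minimizer, has identical rows on $G_1\cup G_2$, and satisfies*

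$$f(U)\ge\min_{\mathcal F_r}f+m\Theta^2/3.$$

*If $p\ge m^{1/4}$, the exponent $1/5$ can be replaced by $1/3$.*

The proof reduces to a problem on one cluster. Let $x_1,\dots,x_m$ be the points $(X_i-\mu_3)/\sigma$, $i\in G_3$, and let $\mathbb E_m$ denote their empirical average. For a soft partition $P$ of these points, define

$$\Gamma(P)=\sum_a\frac{\|\mathbb E_m[P_ax]\|^2}{\mathbb E_mP_a},\qquad V_s=\max\{\Gamma(P):\ P\text{ has }s\text{ columns},\ T(P)\le2\}.$$

The cost of $P$ on $G_3$ is $\sigma^2m(\mathbb E_m\|x\|^2-\Gamma(P))$.

**Proposition 1 (From one cluster to a valley).** *Suppose $K\ge3$ and $\|\varepsilon_i\|\le\Theta/50$ for all $i$. If $V_s>V_{s-1}$ for some $s\ge2$, then (2) has a spurious valley at $r=K-2+s$ with the properties in Theorem 2.*

**Proposition 2 (A Gaussian cluster uses every column).** *Let $p\ge2$, and let $s_0$ take either value allowed in Theorem 2. With probability at least $1-C/m$, we have $V_1<V_2<\dots<V_{\lfloor s_0\rfloor}$.*

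Gaussian concentration gives $\max_i\|\varepsilon_i\|\le\sigma(\sqrt p+2\sqrt{\log n})$ with probability at least $1-1/n$. The two propositions therefore imply Theorem 2.

**Proof sketches.** For Proposition 1, we give one column to $G_1\cup G_2$, $s$ columns to $G_3$, and one column to each other cluster. Separation makes it costly to move mass between these blocks, and $V_s>V_{s-1}$ makes it costly to empty a column.

For Proposition 2, suppose a column can be emptied at no cost. Then splitting any other column must be unprofitable. We test this against infinitesimal rotations and find that the row-sum multiplier, viewed as a function on $\mathbb R^p$, is nearly radial. It is also concave and far from constant. With $s$ columns, however, it is given by a single affine function over a typical angle of about $1/s$, which limits how close to radial it can be.

**Implications of the theorem.** For fixed $K$, simplex centers and $p=O(\sqrt n\log n)$, our model meets the statistical hypotheses of Theorem 1 of Zhuang et al., and the SDP is exact with high probability. Yet for large $n$, neither $r=2K$ nor any polylogarithmic rank removes the valleys. At such a valley, any rounding that gives equal rows equal labels misclusters at least $n/K$ points.

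The valleys also trap the primal step of their algorithm when the penalty is large. That step runs projected gradient descent over $\Omega=\{U\ge0:\|U\|_F^2=K\}$ on

$$\mathcal L_\beta(U,y)=f(U)+\langle y,UU^T\mathbf 1-\mathbf 1\rangle+\tfrac\beta2\|UU^T\mathbf 1-\mathbf 1\|^2,$$

up to an additive constant. Fix $y$ and a valley $\mathcal V$ at level $v$. For small $\eta$, every feasible point of the compact shell $\{U\in\Omega:\eta\le\operatorname{dist}(U,\mathcal V)\le2\eta\}$ has $f>v$. Hence $\mathcal L_\beta>v$ on the whole shell for large $\beta$. Sufficiently small steps are monotone and shorter than $\eta$, so iterates started in $\mathcal V$ never cross the shell.

# Supplementary Material

## A Proof of Theorem 1

### A.1 The upper bound

Let $g_1,\dots,g_N$ list the nonzero columns of $U$ and of a global minimizer. Consider the polytope

$$\Big\{\theta\ge0:\ \sum_j\theta_j(\mathbf 1^Tg_j)g_j=\mathbf 1,\ \ \sum_j\theta_j\|g_j\|^2=K\Big\}$$

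with the linear objective $\sum_j\theta_jg_j^TAg_j$. Start at the point representing $U$. Move along a segment to a best vertex of the smallest face containing it. This does not enlarge the support. Then follow improving edges to an optimal vertex.

There are $n+1$ equations, so each edge uses at most $n+2\le r$ coordinates. Keep $\sqrt{\theta_j}\,g_j$ in a fixed column while $\theta_j>0$, and assign a zero column to each entering coordinate. This lifts the path to $\mathcal F_r$. Its endpoint is a global minimizer, because the polytope contains a point representing one. ∎

### A.2 The lower bound

**Step 1: Two properties of $\mathcal E$.** Two cycle points are incompatible exactly when their cyclic distance is at least $k$. The cycle points compatible with $*$ are $\{k\}\cup\{k+2,\dots,2k\}$.

*(P1) If $i\notin E$, then $E$ contains a point incompatible with $i$.* There are three cases.

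- If $E=E_a$ and $i$ is on the cycle, an arc of length $k$ cannot fit within the $k-1$ compatible points on either side of $i$.
- If $E=E_a$ and $i=*$, the $k$ cycle points compatible with $*$ do not form an arc.
- If $*\in E$, either $i$ is incompatible with $*$, or $i$ is one of $k,2k$ and $E$ contains the other.

*(P2) Up to scaling, the only linear relation among the vectors $\mathbf 1_E$ is*

$$\mathbf 1_{E_k}-\mathbf 1_{E_{k+1}}-\mathbf 1_{E_k'}+\mathbf 1_{E_{k+1}'}=0 .$$

Indeed, the arcs form a circulant matrix with eigenvalues $1+\omega+\dots+\omega^{k-1}$, where $\omega^\nu=1$. These are nonzero since $\gcd(k,\nu)=1$. The vector $\mathbf 1_{E_k'}$ is independent of the $\mathbf 1_{E_a}$ because of its $*$ coordinate. So the rank is $r-1$.

**Step 2: Feasibility.** At $\rho=1$, we have $z_*=1/2$, all other $z_i$ are at most $1/k$, and $z_i\ge1/(k+2)$ on the cycle. Hence $\tau_{E_a}\le1/k$ and $\tau_{E_a'}\le1/6+O(1/k)$. For large $r_0$,

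$$\|U\|_F^2\le\tfrac52+\tfrac13+O(1/k)<3\le K .$$

Now let $\rho\to\infty$ and $k+2\le a\le\nu-1$. The set $E_a$ is the unique heaviest set containing $a$, and its other points lie in the heavier set $E_{a+1}$. Its soft-partition column $\theta_{E_a}D\mathbf 1_{E_a}$ therefore tends to $\mathbf 1_{\{a\}}$, and $\|u_{E_a}\|^2\to1$. Thus

$$\liminf\|U\|_F^2\ge\nu-k-2\ge r/2+1>K.$$

By continuity, some $\rho>1$ gives $U\in\mathcal F_r$.

**Step 3: The column lengths are rigid.** Rescaling the columns amounts to changing $\theta$ in (3) with $z$ held fixed. By (P2), no nontrivial rescaling is feasible if

$$\tau_{E_k}-\tau_{E_{k+1}}-\tau_{E_k'}+\tau_{E_{k+1}'}\ne0.\tag{4}$$

These four sets share $W=\{k+2,\dots,2k-1\}\cup F$. Since $\rho>1$, the definition of $z$ gives $z_{2k}<z_k$, and $z_i<z_{k+1}<z_*$ for all $i\in W$. Put $S=\sum_Wz_i$, $Q=\sum_Wz_i^2$ and

$$g(z,z')=\frac{Q+z^2+z'^2}{S+z+z'},\qquad\text{so that}\qquad \partial_z\partial_{z'}g=\frac{2\,[Q-S(z+z')-2zz']}{(S+z+z')^3}.$$

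Since $Q\le Sz_{k+1}$, this derivative is negative on $[z_{2k},z_k]\times[z_{k+1},z_*]$. The left side of (4) is minus its integral over this rectangle, so (4) holds.

**Step 4: Strict local minimality.** We first check that $H_1D\mathbf 1_E\ge0$. Row $i$ has a negative term only if $i$ has a planted partner $j\in E$. In that case $E$ contains another cycle point $j'$ within distance $2$ of $j$. The distance from $j'$ to $i$ is at least $\lfloor\nu/2\rfloor-2\ge k$. Hence $(H_1)_{ij'}z_{j'}\ge z_j$, which offsets the negative term.

Both $B$ and $H_1$ vanish on $E\times E$. Together with (P1), this shows:

- $Hu_E$ is zero on $E$ and strictly positive off $E$;
- the block $H_{E\times E}$ is positive semidefinite, with kernel spanned by $u_E$.

Let $u=u_E+\Delta\ge0$, and split $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$ into its parts on and off $E$. Then $\Delta_{\rm out}\ge0$. For small $\Delta$, the positive linear term dominates every quadratic term involving $\Delta_{\rm out}$, so for some $c>0$,

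$$u^THu\ge\Delta_{\rm in}^TH\Delta_{\rm in}+c\|\Delta_{\rm out}\|_1\ge0 .$$

We have $u^THu=0$ only if $u$ is a multiple of $u_E$. Summing over columns and using Step 3, we find that $U$ is a strict local minimizer.

**Step 5: Exactness.** Let $Z^*$ be the membership matrix whose clusters are the $K-1$ planted pairs and the set of all remaining points. For $Z$ feasible in (1), put $\delta=\sum(1-2Z_{ij})$, summed over the planted pairs. Adding the two row sums of a planted pair gives

$$2(1-2Z_{ij})=(Z_{ii}+Z_{jj}-2Z_{ij})+\sum_{l\ne i,j}(Z_{il}+Z_{jl}).$$

Both terms on the right are nonnegative. Hence $\delta\ge0$, and the planted rows of $Z$ are within $O(\delta)$ of those of $Z^*$. Constants here may depend on $n$.

The remaining principal block $Y\succeq0$ has $Y\mathbf 1=\mathbf 1+O(\delta)$ and $\operatorname{tr}Y=1+O(\delta)$. Its compression to $\mathbf 1^\perp$ is therefore positive semidefinite with trace $O(\delta)$. It follows that $\|Z-Z^*\|_F\le C_n\delta$.

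Since $Z^*$ vanishes wherever $H_1$ is positive, $\langle H_1,Z-Z^*\rangle\ge\delta$. Taking $M=C_n(\|H_0\|_F+1)$ gives

$$\langle H,Z-Z^*\rangle\ge\|Z-Z^*\|_F.\tag{5}$$

Thus (1) is exact, and $Z^*$ has a factor in $\mathcal F_r$. The matrix $UU^T$ vanishes on the planted pairs, so $U$ is not a global minimizer.

Finally, (5) preserves exactness under any perturbation of $A$ with Frobenius norm below one. Take a small closed ball around $U$ in $\mathcal F_r$. On its boundary $f$ exceeds $f(U)$ by a positive margin, and throughout the ball $f$ exceeds the global minimum by a positive margin. Both margins survive small perturbations, so the ball still contains a spurious valley. ∎

## B Proof of Proposition 1

**The candidate valley.** Put $R=\Theta/50$. Consider the blocks $G_1\cup G_2,G_3,\dots,G_K$, with nominal centers $\bar\mu=(\mu_1+\mu_2)/2,\mu_3,\dots,\mu_K$. Assign $s$ columns to $G_3$ and one to each other block.

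Let $\mathcal V$ be the set of soft partitions in which each column is supported on its own block, and whose $G_3$ part has $T=2$ and $\Gamma=V_s$. Its members have total trace $K$ and a common cost $v$. They have no zero column, because $V_s>V_{s-1}$.

The set $\mathcal V$ is compact. To see that it is nonempty, note that the convex function $\Gamma$ attains $V_s$ at an extreme point of the set of soft partitions with $T\le2$. An extreme point with $T<2$ is a hard partition, so it has a single nonzero column. This is excluded by $V_s>V_{s-1}$.

For a feasible $P$ near $\mathcal V$, let $\ell$ be the total mass that columns place outside their own blocks. We will show that

$$\operatorname{cost}(P)\ge v+\Theta^2\ell/8.\tag{6}$$

**Distances.** By continuity, we may assume that $\ell\le m/15$ and that each centroid $c_a$ is within $2R$ of its nominal center. Write $d_{ia}=\|X_i-c_a\|^2$. The parallelogram law gives $\|\mu_k-\bar\mu\|\ge\sqrt3\,\Theta/2$ for $k\ge3$. If column $b$ belongs to the block of $i$ and column $a$ does not, then

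$$d_{ia}-d_{ib}\ge(\sqrt3\,\Theta/2-3R)^2-(\Theta/2+3R)^2\ge\Theta^2/4 .$$

Within the $G_3$ block, $d_{ib}\le9R^2$.

**Removing the misplaced mass.** Suppose a single-column block loses mass $\ell'$ to other columns, and its column has mass $\ell''$ outside the block. By Cauchy–Schwarz, that column contributes at least $1-(2\ell'+\ell'')/m$ to $T$. Hence the columns assigned to $G_3$ contribute at most $2+3\ell/m$.

For each of these columns, let $Q_a$ be its restriction to $G_3$ and $\ell_a$ its outside mass. Put $e=\mathbf 1-\sum_aQ_a$ and $N=\sum_aN_a$. Then $0\le e\le\mathbf 1$, $\|e\|_1\le\ell$ and $N\ge m/2$. Define

$$Y_a=Q_a+\frac{\ell_a}m\mathbf 1,\qquad \widetilde Q_a=Y_a+\frac{N_a}Ne .$$

We have $\mathbf 1^T\widetilde Q_a\ge N_a$, $\|Y_a\|^2\le\|Q_a\|^2+2\ell_aN_a/m$ and $\sum_aY_a\le2\cdot\mathbf 1$. Therefore

$$T(\widetilde Q)\le\sum_a\frac{\|Y_a\|^2}{N_a}+\frac{2\langle\sum_aY_a,e\rangle+\|e\|^2}N\le2+\eta,\qquad \eta:=\frac{15\ell}m .$$

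Every row of $\widetilde Q$ sums to $1+\sum_a\ell_a/m$. Divide by this number, and then mix with weight $\eta$ with a soft partition that uses only one column. The result $Q'$ is a soft partition of $G_3$ with

$$T(Q')\le(1-\eta)(2+\eta)+\eta\le2,\qquad \sum_{i,a}|Q'_{ia}-Q_{ia}|\le2\ell+\ell+30\ell=33\ell .$$

Let $P'$ use $Q'$ on $G_3$ and assign every other block wholly to its own column. Since $\Gamma(Q')\le V_s$, we have $\sum P'_{ia}d_{ia}\ge\operatorname{cost}(P')\ge v$. The distance bounds give

$$\operatorname{cost}(P)-\sum_{i,a}P'_{ia}d_{ia}\ge(\Theta^2/4-297R^2)\,\ell\ge\Theta^2\ell/8,$$

which proves (6).

**Conclusion.** By (6), every member of $\mathcal V$ is a local minimizer. A nearby feasible point of cost at most $v$ has $\ell=0$, and so belongs to $\mathcal V$. Thus $\mathcal V$ is open and closed in its sublevel set, and is a union of components.

Compared with the true partition, merging $G_1$ and $G_2$ costs at least $m(\Theta-2R)^2/2$, while subdividing $G_3$ saves at most $mR^2$. The difference exceeds $m\Theta^2/3$. Finally, the rows on $G_1\cup G_2$ are identical by construction. ∎

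## C Proof of Proposition 2

### C.1 Notations

We may assume $s:=\lfloor s_0\rfloor\ge2$. Put $L=\log m$ and $\epsilon=\sqrt{spL^3/m}$. The definition of $s_0$ gives

$$\epsilon\le\frac{c_0^{5/2}}{s^2L}\quad\text{for the exponent }\tfrac15,\qquad \epsilon\le\frac{c_0^{3/2}}s\quad\text{for the exponent }\tfrac13 .$$

Taking $c_0$ small thus makes $\epsilon$, $p/m$ and $1/m$ as small as needed. Below, $c$ and $C$ denote positive absolute constants that do not depend on $c_0$. The symbols $\mathbb E$ and $\mathbb P$ refer to a fresh $x\sim N(0,I_p)$, with the sample held fixed.

We use three standard bounds (Vershynin, 2018). For $1\le u\le m$, each holds with probability at least $1-2e^{-u}$.

- The sample matrix has operator norm at most $\sqrt m+\sqrt p+\sqrt{2u}$.
- The empirical and Gaussian measures of all slabs differ by at most $C\sqrt{(p+u)/m}$ (the VC inequality).
- A fixed function $g$ with sub-exponential norm at most $b$ has $|\mathbb E_mg-\mathbb Eg|\le Cb\sqrt{u/m}$ (Bernstein's inequality).

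A *system* consists of at most $s$ affine functions $h_a(x)=w_a^Tx+b_a$ and a probability vector $(\pi_a)$. It determines a function $t$ through

$$\sum_a\pi_a\big(t(x)+h_a(x)\big)_+=1 .$$

Write $\psi_a=t+h_a$, $q_a=(\psi_a)_+$, $S_a=\{\psi_a>0\}$ and $\alpha=\sum_a\pi_a1_{S_a}$. We record three properties.

- The hypograph of $t$ is a sublevel set of a convex function, so $t$ is concave.
- Changing every value $h_a(x)$ by at most $\delta$ changes $t(x)$ by at most $\delta$. In particular, $t$ is Lipschitz and $|t-1|\le\max_a|h_a|$.
- Where no $\psi_a$ vanishes, $\nabla t=-\alpha^{-1}\sum_a\pi_a1_{S_a}w_a$, which depends only on the signs of the $\psi_a$.

### C.2 Main lemmas

For a soft partition $P$ of the sample with no zero column, write

$$\pi_a=\mathbb E_mP_a,\qquad q_a=P_a/\pi_a,\qquad c_a=\mathbb E_m[q_ax],\qquad e_a=\mathbb E_mq_a^2.$$

Then $T=\sum_a\pi_ae_a$ and $\Gamma=\sum_a\pi_a\|c_a\|^2$. The proof of Lemma 2 shows that the two uses of $\pi_a$ and $q_a$ agree.

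**Lemma 1 (Optimality with a spare column).** *If $V_j=V_{j-1}$, there are such a $P$, with fewer than $j$ columns and $T\le2$, and multipliers $\lambda\ge0$ and $\tau\in\mathbb R^m$, such that for all $a$, $i$ and $\xi\in\mathbb R^p$,*

$$2\lambda q_a(x_i)\ge\tau_i+2c_a^Tx_i-\|c_a\|^2+\lambda e_a,\quad\text{with equality if }q_a(x_i)>0,\tag{7}$$

$$\min_{\beta\in\mathbb R}\ \mathbb E_m\big[1_{q_a>0}(\xi^Tx-\beta)^2\big]\le\lambda\|\xi\|^2,\tag{8}$$

$$\lambda e_a\le\Gamma-2c_a^T\mathbb E_mx+\|c_a\|^2,\qquad \lambda\le\Gamma.\tag{9}$$

**Lemma 2 (Passage to the Gaussian measure).** *With probability at least $1-C/m$, the following holds. If $V_j=V_{j-1}$ for some $2\le j\le s$, there are a system with $\|w_a\|,|b_a|\le C$ and a number $\lambda\in[c,1-c]$ such that, for every $a$:*

1. *$|\mathbb Eq_a-1|\le C\epsilon$, $\ \mathbb Eq_a^2\le C$, and $\|\mathbb E[q_ax]-\lambda w_a\|\le C\epsilon$;*
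2. *$\mathbb P(|\psi_a|\le\delta)\le C\delta$ for $0<\delta\le1/4$;*
3. *for each $\xi$ there is $\beta$ with $|\beta|\le C\|\xi\|$ and $\mathbb E[1_{S_a}(\xi^Tx-\beta)^2]\le(\lambda+C\epsilon)\|\xi\|^2$.*

The next two lemmas concern the system given by Lemma 2.

**Lemma 3 (Near rotation invariance).** *Let $J^T=-J$ and $J^2=-\Pi$, where $\Pi$ is an orthogonal projection. Write $\partial g(x)=\nabla g(x)^TJx$. There are numbers $\beta_a$ with*

$$\sum_a\pi_a\,\mathbb E\big[1_{S_a}(\partial t+\beta_a)^2\big]\le C\epsilon .$$

**Lemma 4 (Radial decay).** *For an absolute constant $c_1>0$, there is a set $\mathcal B$ with $\mathbb P(\mathcal B)\ge c_1$ on which $\alpha(x)\ge c_1$ and $-\nabla t(x)^Tx\ge c_1$.*

### C.3 Completing the proof

Work on the event of Lemma 2, and suppose that $V_j=V_{j-1}$ for some $2\le j\le s$.

**The exponent $1/5$.** Write $I_p$ as a combination, with coefficients in $[0,1]$, of at most four orthogonal projections of even rank. For even $p$, use $I_p$ itself. For odd $p\ge3$, use the coordinate projections in

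$$I_p=\Pi_{\{4,\dots,p\}}+\tfrac12\big(\Pi_{\{1,2\}}+\Pi_{\{1,3\}}+\Pi_{\{2,3\}}\big).$$

For each of these projections $\Pi$, choose $J$ as in Lemma 3. It generates the rotations

$$R_\phi=e^{\phi J}=I-\Pi+\cos\phi\,\Pi+\sin\phi\,J .$$

Set $\delta=c_2/s$ and $\phi=c_2\delta/\sqrt L$. Let $\mathcal G$ be the set of $x\in\mathcal B$ such that, for all $a$ and all the chosen $J$,

$$|\psi_a(x)|>\delta\qquad\text{and}\qquad|w_a^T(R_{\pm\phi}x-x)|\le\delta/2 .$$

By Lemma 2(2), the first condition fails with probability at most $Cc_2$. Each $w_a^T(R_{\pm\phi}x-x)$ is a centered Gaussian with standard deviation at most $C\phi$, so the second fails with probability at most $16s\exp(-cL/c_2^2)$. A small absolute constant $c_2$ therefore gives $\mathbb P(\mathcal G)\ge c_1/2$.

For $x\in\mathcal G$, each $\psi_a$ has the same nonzero sign at $x$, $R_\phi x$ and $R_{-\phi}x$. Hence $\nabla t$ is the same at these three points, and

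$$\partial t(R_{-\phi}x)-\partial t(R_\phi x)=2\sin\phi\ \nabla t(x)^T\Pi x .$$

Add and subtract $\beta_a$ on the left, square, multiply by $\pi_a1_{S_a}$, and sum over $a$. Rotation invariance of the Gaussian measure and Lemma 3 give

$$\sin^2\phi\ \mathbb E\big[1_{\mathcal G}\,\alpha\,(\nabla t^T\Pi x)^2\big]\le\sum_a\pi_a\mathbb E\big[1_{S_a}(\partial t+\beta_a)^2\big]\le C\epsilon .$$

On $\mathcal G$, we have $\alpha\ge c_1$ and $\sum_\Pi(\nabla t^T\Pi x)^2\ge c_1^2/4$. Summing over the projections yields $\phi^2\le C\epsilon$, that is,

$$\frac1{s^2L}\le C\epsilon\le\frac{Cc_0^{5/2}}{s^2L}.$$

This is a contradiction for small $c_0$.

**The exponent $1/3$.** If $p\ge m^{1/4}$, then $s\le p/2$. Let $W$ be the span of the $w_a$, and choose $J$ in Lemma 3 to map $W$ isometrically into $W^\perp$.

The functions $t$ and $1_{S_a}$ depend only on the projection $x_W$ of $x$ onto $W$. Given $x_W$, the variable $\partial t$ is a centered Gaussian with variance $\|\nabla t\|^2$. Lemma 3 therefore gives $\mathbb E[\alpha\|\nabla t\|^2]\le C\epsilon$.

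The set $\mathcal B\cap\{\|x_W\|^2\le2s/c_1\}$ has probability at least $c_1/2$, and on it $\alpha\|\nabla t\|^2\ge c/s$. Hence $1/s\le C\epsilon\le Cc_0^{3/2}/s$, again a contradiction. ∎

### C.4 Proof of lemmas

**Proof of Lemma 1.** Take a maximizer for $V_{j-1}$ and delete its zero columns. Append one zero column, indexed by $\circ$, and give it an arbitrary center $c_\circ\in\mathbb R^p$. With all centers fixed, the linear function

$$P'\mapsto\sum_a\mathbb E_m\big[P'_a(2c_a^Tx-\|c_a\|^2)\big]$$

is at most $\Gamma(P')$, with equality at $P$. Since $V_j=V_{j-1}$, the point $P$ maximizes it over the soft partitions with $T\le2$.

This is a convex program, and the uniform soft partition satisfies Slater's condition. So there are $\lambda\ge0$ and $\tau$, with $\lambda(T(P)-2)=0$, such that for every column $a$, including $\circ$,

$$\lambda\frac{\mathbb E_mg^2}{\mathbb E_mg}-\mathbb E_m\big[g(\tau+2c_a^Tx-\|c_a\|^2)\big]\ge0\quad\text{for all }g\ge0,\tag{10}$$

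with equality at $g=P_a$. Differentiating at a nonzero column gives (7).

Let $\mathcal M$ be the nonempty polyhedron of all $(\lambda,\tau)$ that satisfy $\lambda\ge0$, $\lambda(T-2)=0$ and (7). It does not depend on $c_\circ$. On $\mathcal M$, averaging (7) over $a$ with weights $\pi_a$ gives $\tau_i\le\Gamma-2x_i^T\mathbb E_mx$. Averaging (7) over $i$ with weights $q_a$ gives

$$\lambda e_a=\mathbb E_m[\tau q_a]+\|c_a\|^2.$$

These two facts prove the first part of (9). Averaging that part over $a$ gives $2\lambda=\lambda T\le2\Gamma$. In particular $\lambda$ is bounded on $\mathcal M$, and we choose a member with the largest $\lambda$.

To prove (8), fix $a$ and $\xi$. Let $\beta$ be the mean of $\xi^Tx$ over the support of $q_a$. Put $k=\eta1_{q_a>0}(\xi^Tx-\beta)$, with $\eta>0$ small enough that $q_a+k\ge0$. Take $c_\circ=c_a+\mathbb E_m[kx]$, and let $(\lambda',\tau')\in\mathcal M$ be multipliers for this choice.

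Apply (10) to column $\circ$ with $g=q_a+k$. Using $\mathbb E_mk=0$ and the equalities in (7), it reduces to

$$\lambda'\,\mathbb E_mk^2\ge\|\mathbb E_m[kx]\|^2 .$$

Since $\xi^T\mathbb E_m[kx]=\mathbb E_mk^2/\eta$ and $\lambda'\le\lambda$, Cauchy–Schwarz gives (8). ∎

**Proof of Lemma 2.**

*Step 1: Bounded parameters.* For a large absolute constant $C_1$, with probability at least $1-C/m$, all unit vectors $\xi$ and all $\beta$ satisfy

$$\mathbb E_m(\xi^Tx)^2\le2,\qquad \mathbb E_m1_{|\xi^Tx-\beta|\le1/4}\le\tfrac14,\qquad \mathbb E_m(\xi^Tx-C_1)_+^2\le\tfrac1{256}.\tag{11}$$

The first bound is the operator norm bound. The second is the VC inequality, since these slabs have Gaussian measure below $1/5$. The third follows from Bernstein's inequality on a net of constant mesh, because the square root of its left side is $\sqrt2$-Lipschitz in $\xi$.

Take $P$, $\lambda$ and $\tau$ from Lemma 1. By Cauchy–Schwarz, the support of $q_a$ has empirical measure at least $1/e_a$. Some column has $e_a\le2$, so (8) and (11) give $\lambda\ge1/64$.

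The bounds (11) also give $\Gamma\le2T\le4$, $\|\mathbb E_mx\|\le\sqrt2$ and $\|c_a\|\le C_1+\sqrt{e_a}/16$. Substituting into (9), we obtain

$$e_a/64\le e_a/256+C\sqrt{e_a}+C.$$

Hence $e_a\le C$ and $\|c_a\|\le C$ for every $a$, however small $\pi_a$ is. The minimizer in (8) then satisfies $|\beta|\le\sqrt{2e_a}\,\|\xi\|\le C\|\xi\|$.

Define $w_a=c_a/\lambda$ and $b_a=e_a/2-\|c_a\|^2/(2\lambda)$, which are bounded. Condition (7) says that $q_a(x_i)=(\tau_i/(2\lambda)+h_a(x_i))_+$. Since $\sum_a\pi_aq_a(x_i)=1$, the resulting system has $t(x_i)=\tau_i/(2\lambda)$ and extends each $q_a$ to $\mathbb R^p$.

*Step 2: Uniform convergence.* Consider all systems with the bounds just obtained, all unit $\xi$, and all $|\beta|\le C$. We claim that, with probability at least $1-C/m$, every function

$$g\in\big\{q_a,\ \ q_a^2,\ \ q_a\,\xi^Tx,\ \ \min(1,mq_a)(\xi^Tx-\beta)^2\big\}\tag{12}$$

satisfies $|\mathbb E_mg-\mathbb Eg|\le C\epsilon$.

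The variable $M=\max_a|h_a(x)|$ has sub-Gaussian norm at most $C\sqrt L$, and $q_a\le1+2M$. So each $g$ has sub-exponential norm at most $CL$. Take a net of mesh $m^{-10}$ in the parameters, using the $\ell_1$ norm for $\pi$. It has at most $e^{CspL}$ points, and Bernstein's inequality with $u=CspL$ proves the claim on the net.

To pass to all parameters, note that $z\mapsto\sum_a\pi_a(z+h_a)_+$ is convex, vanishes at $-M$, and equals one at $t\le1+M$. Its slope beyond $t$ is therefore at least $1/(1+2M)$. Replacing $\pi$ by $\pi'$ thus changes $t$ by at most $(1+2M)^2\|\pi-\pi'\|_1$.

Consequently each $g(x)$ is $Cm(1+\|x\|)^4$-Lipschitz in the parameters. By (11), $\|x_i\|^2\le2m$ for all $i$, and also $\mathbb E\|x\|^4\le Cm^2$. The discretization error is $O(m^{-7})$, which proves the claim. Item 1 of the lemma follows.

*Step 3: Anti-concentration.* Since $\psi_a$ is concave, the function $F(z)=\mathbb P(\psi_a>z)$ is a marginal of a log-concave function, and so is log-concave (Prékopa, 1973). Item 1 and the Paley–Zygmund inequality give $F(1/2)\ge c$. For $z<z'\le1/4$, concavity of $\log F$ gives

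$$F(z)-F(z')\le\log\frac{F(z)}{F(z')}\le4(z'-z)\log\frac{F(1/4)}{F(1/2)}\le C(z'-z).$$

This proves item 2.

By item 2 and Cauchy–Schwarz, replacing $\min(1,mq_a)$ by $1_{S_a}$ in the last function of (12) changes its Gaussian mean by at most $C/\sqrt m\le C\epsilon$. Together with (8) and Step 2, this proves item 3.

*Step 4: The upper bound on $\lambda$.* Let $q\ge0$ have $\mathbb Eq=1$, and put $\mu=\mathbb E[qx]$. Let $\kappa=\mathbb E(\gamma-\sqrt2)_+^2>0$, where $\gamma\sim N(0,1)$. Then

$$\mathbb Eq^2-1-\|\mu\|^2=\mathbb E(q-1-\mu^Tx)^2\ge\mathbb E(1+\mu^Tx)_-^2\ge\kappa\big(\|\mu\|^2-\tfrac12\big).$$

The last inequality is trivial if $\|\mu\|^2\le1/2$. Otherwise its left side is at least $\kappa\|\mu\|^2$.

Apply this to $q_a/\mathbb Eq_a$, average with weights $\pi_a$, and use Step 2 and $T\le2$. We get $(1+\kappa)\Gamma\le1+\kappa/2+C\epsilon$. By (9), $\lambda\le\Gamma\le1-c$. ∎

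**Proof of Lemma 3.** Put $\xi_a=J^Tw_a$, so that $\|\xi_a\|=\|\Pi w_a\|$. Let $\beta_a$ be given by Lemma 2(3) for $\xi_a$. Define

$$g_a=\partial q_a=1_{S_a}(\partial t+\xi_a^Tx),\qquad k_a=1_{S_a}(\xi_a^Tx-\beta_a),\qquad \Lambda=\lambda\sum_a\pi_a\|\xi_a\|^2,$$

where the formula for $g_a$ holds almost everywhere.

By rotation invariance, $\mathbb E\,\partial g=0$ for every locally Lipschitz $g$ whose gradient grows polynomially. Apply this to $q_a$ and to $q_a\,\xi_a^Tx$. It gives $\mathbb Eg_a=0$ and

$$\mathbb E[g_ak_a]=\mathbb E[g_a\,\xi_a^Tx]=-\mathbb E[q_a\,w_a^TJ^2x]=\lambda\|\xi_a\|^2+O(\epsilon),$$

where the last step uses Lemma 2(1).

Differentiating $\sum_a\pi_aq_a=1$ gives $\sum_a\pi_ag_a=0$. Therefore

$$\sum_a\pi_a\mathbb Eg_a^2=\sum_a\pi_a\mathbb E\big[g_a(\partial t+\xi_a^Tx)\big]=\Lambda+O(\epsilon).$$

Lemma 2(3) gives $\sum_a\pi_a\mathbb Ek_a^2\le\Lambda+C\epsilon$. Combining the three estimates,

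$$\sum_a\pi_a\mathbb E(g_a-k_a)^2\le\Lambda-2\Lambda+\Lambda+C\epsilon=C\epsilon .$$

Since $g_a-k_a=1_{S_a}(\partial t+\beta_a)$, this is the claim. ∎

**Proof of Lemma 4.** For a unit vector $\xi$, Lemma 2(3) and Cauchy–Schwarz give

$$1\le\mathbb E(\xi^Tx-\beta)^2\le\lambda+C\epsilon+C\,\mathbb P(\psi_a\le0)^{1/2}.$$

Since $\lambda\le1-c$, we get $\mathbb P(\psi_a\le0)\ge c$. Lemma 2(2) then gives $\mathbb E(\psi_a)_-\ge c$, so for every $a$,

$$\mathbb Et+b_a=\mathbb E\psi_a\le1-c.$$

The function $z\mapsto\sum_a\pi_a(z+b_a)_+$ is nondecreasing and $1$-Lipschitz. It is at most $1-c$ at $\mathbb Et$ and equals $1$ at $t(0)$. Hence $t(0)-\mathbb Et\ge c$.

Next, the definition of $t$ gives

$$-\tfrac14\sum_a\pi_ah_a^2\le\sum_a\pi_aq_a(q_a-h_a)=t\le1-\sum_a\pi_ah_a .$$

Thus $\mathbb E(t(0)-t)^2\le C$. By the Paley–Zygmund inequality applied to $(t(0)-t)_+$, we have $t(0)-t(x)\ge c$ with probability at least $c$. Concavity gives $-\nabla t(x)^Tx\ge t(0)-t(x)$ almost everywhere.

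Finally, Cauchy–Schwarz gives $\alpha\sum_a\pi_aq_a^2\ge1$. By Markov's inequality, $\mathbb P(\alpha<\eta)\le C\eta$. Removing this event for a small constant $\eta$ leaves the required set $\mathcal B$. ∎

## D Discussion

The worst-case threshold $n+2$ is exact for $K\ge3$ and large $n$. We do not claim that the Gaussian exponents are sharp: the threshold under that model lies between the bound of Theorem 2 and $n+2$. Neither lower bound covers $K=2$, and the rotation argument needs $p\ge2$.

Our theorems show that traps exist, but they do not bound the barrier heights or the probability of reaching a trap from a random start. With a small penalty, the augmented Lagrangian method also leaves the feasible set and need not decrease $f$. The results are therefore consistent with the reported success of NLR. They show that a global guarantee at rank $2K$ cannot follow from a benign landscape of (2), and must rely on the initialization or on such features of the algorithm.
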